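# A Sharp Bound on the Cost of Diagonalizing Only Once in Spatial Branching for One Quadratic Constraint over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many convex pieces are needed to relax a quadratic constraint with $r$ negative eigenvalues to within $\varepsilon$ everywhere on a full-dimensional polytope in $\mathbb R^n$. This objective-independent count underlies the worst-case node bound of Zhou's branch-and-bound algorithm. Let $\Delta$ be the largest gap between the constraint function and its convex envelope, let $\omega$ be the length of its range, and put $\Lambda=\min\{\sqrt r,\log 2n,\log(2\omega/\Delta)\}$. We first show that, for $\varepsilon\le\Delta$, one well-chosen diagonalization needs at most $(C\Lambda^2\Delta/\varepsilon)^{r/2}$ boxes. We then construct instances on which, for $\varepsilon\le c\Delta$, no choice of $r$ fixed branching forms, convex cells and convex underestimators does better by more than $C^r$. In contrast, $r$ levels of hyperplane cuts, with a separate diagonalization in each resulting region, always reduce the count to $(2e+e\sqrt{\Delta/\varepsilon})^r$. Diagonalizing only once can therefore cost a factor $(cr)^{r/2}$. We also prove that the lower bound does not extend to trees that fathom nodes by objective value.

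## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad q(x)\le0,\quad x\in P.\tag{1}$$

Here $f$ is convex quadratic, $P\subset\mathbb R^n$ is a polytope with nonempty interior, and $q$ is a quadratic function whose quadratic part $Q(x)=x^TQx$ has exactly $r\ge1$ negative eigenvalues.

Zhou [1] solves (1) by writing $Q=A-B$ according to the signs of the eigenvalues, diagonalizing $B$ together with the objective, and branching on the $r$ concave coordinates. More generally, call $W\in\mathbb R^{r\times n}$ a *splitting* if $Q+W^TW\succeq0$. With $y=Wx$, the function $q+|y|^2$ is convex. On a box $l\le y\le u$, the secant underestimator

$$\hat q(x)=q(x)-\sum_{j=1}^r(y_j-l_j)(u_j-y_j)\tag{2}$$

is convex, has error at most $\sum_j(u_j-l_j)^2/4$, and gives a second-order cone programming (SOCP) relaxation. The error is at most $\varepsilon$ on a cube of side $2\sqrt{\varepsilon/r}$, which we call an *$\varepsilon$-cube*.

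In this scaling, Theorem 2 of [1] bounds the number of nodes by $\prod_j\big((u_j^0-l_j^0)\sqrt{r/\varepsilon}\big)$, where $[l^0,u^0]$ is the initial box. Its proof counts small boxes and makes no use of fathoming by objective value. We ask how far such a count can be improved.

**Definition 1.** An *$\varepsilon$-cover* is a finite family of convex sets $P_i$ with union $P$, each carrying a convex function $\hat q_i$ with $q-\varepsilon\le\hat q_i\le q$ on $P_i$. It is *based on* $W\in\mathbb R^{r\times n}$ if $P_i=\{x\in P:Wx\in S_i\}$ for convex sets $S_i\subset\mathbb R^r$.

An $\varepsilon$-cover serves all objectives at once. If (1) is feasible, minimizing $f$ over the sets $\{x\in P_i:\hat q_i(x)\le0\}$ gives an *$\varepsilon$-optimal* point, meaning a point of $P$ with $q\le\varepsilon$ whose objective value is at most the optimum.

Luo et al. [2] obtained a bound of the same product form for nonconvex objectives. Vavasis [3] diagonalized $Q$ together with an ellipsoid rounding $P$, and used $\lceil n(n+1)/\sqrt\rho\,\rceil^r$ boxes for an error of $\rho$ times the range of $q$. Del Pia [4] recently carried out this approach in rational arithmetic. Bomze and Locatelli [5] studied undominated difference of convex (DC) decompositions, and Pirani [6] compared DC decompositions through packing numbers. Kalton et al. [7] related DC decompositions of quadratic forms to Banach space geometry. We know of no earlier work that determines the cost of the best single diagonalization or separates it from the cost of general covers.

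We use the affinely invariant quantities

$$\Delta=\sup_P\,(q-\operatorname{conv}_Pq),\qquad\omega=\max_Pq-\min_Pq,\qquad\Lambda=\min\Big\{\sqrt r,\ \log2n,\ \log\frac{2\omega}\Delta\Big\},$$

where $\operatorname{conv}_Pq$ is the convex envelope of $q$ on $P$. Thus $\Delta$ is the error of the best convex underestimator without branching, and $0<\Delta\le\omega$. There are three main results.

1. Some splitting gives an $\varepsilon$-cover with at most $(C+C\Lambda\sqrt{\Delta/\varepsilon})^r$ pieces (Theorem 1).
2. For covers based on one matrix $W$ and $\varepsilon\le c\Delta$, this is sharp in the worst case up to $C^r$ (Theorem 2). The hard instances have $\Lambda$ of any prescribed order between $1$ and $\sqrt r$.
3. With $2^r$ different splittings, $(2e+e\sqrt{\Delta/\varepsilon})^r$ pieces always suffice (Theorem 3). For $\varepsilon\le\Delta$, this is worst-case optimal among all $\varepsilon$-covers up to $C^r$.

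Sections 2 and 3 treat the first two results. Section 4 proves the third and examines the effect of fathoming. Section 5 concludes.

*Notations.* The letters $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The unit ball $B^k$ has volume $\kappa_k$, with $(c/k)^{k/2}\le\kappa_k\le(2\pi e/k)^{k/2}$. The support function of $S$ is $h_S$, and $N(S,T)$ is the least number of translates of $T$ covering $S$. Symmetric bodies and ellipsoids are centered at the origin, and $\|\cdot\|_L$ is the norm with unit ball $L$. For $Y\subset\mathbb R^r$ we put $\ell(Y)=\mathbb E\,h_Y(g)$, where $g$ is a standard Gaussian vector. Finally, $K=(P-P)/2$.

## 2. A Polytope-Adapted Splitting

We begin with three elementary facts. If $X$ is a finitely supported random vector and $X'$ is an independent copy, then $q(\mathbb EX)-\mathbb Eq(X)=-\mathbb EQ(X-\mathbb EX)$. Hence, with $X$ taking values in $P$,

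$$\Delta=\sup_X\mathbb E[-Q(X-\mathbb EX)]=\tfrac12\sup_X\mathbb E[-Q(X-X')].\tag{3}$$

Comparing $q$ at two points and at their midpoint gives

$$-\Delta\le Q(d)\le\omega\qquad(d\in K).\tag{4}$$

The same midpoint argument (compare [8]) shows that

$$-Q(x-x')\le4\varepsilon\quad\text{whenever }x,x'\text{ lie in one piece of an }\varepsilon\text{-cover}.\tag{5}$$

We also need two classical lemmas.

**Lemma 1** (Pisier's inequality; see [9, Chapter 2]). *Let $L\subset\mathbb R^n$ be a symmetric convex body with $\mathcal E\subset L\subset D\mathcal E$ for an ellipsoid $\mathcal E$. If $x:\mathbb R^r\to L$ is measurable and $M=\mathbb E[x(g)g^T]$, then $\mathbb E\|Mg\|_L^2\le C\log^2(2D)$.*

**Lemma 2** (Sudakov and Urysohn; see [9]). *For bounded $Y\subset\mathbb R^r$ and $\rho>0$, we have $\log N(Y,\rho B^r)\le C\ell(Y)^2/\rho^2$ and $\operatorname{vol}(\operatorname{conv}Y)\le\kappa_r(\ell(Y)/\mathbb E|g|)^r$.*

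Below, a grid may have any position and orientation. The $\varepsilon$-cubes of a grid that meet $Y$ lie in $Y+2\sqrt\varepsilon B^r$. By Urysohn's inequality, their number is at most

$$\big(C+C\,\ell(Y)/\sqrt{r\varepsilon}\,\big)^r.\tag{6}$$

The next lemma produces new splittings from old ones.

**Lemma 3.** *Let $A\succeq0$, $V,Z\in\mathbb R^{k\times n}$, $t\ge\sqrt{1+\|Z\|^2}$ and $W=tV+ZA^{1/2}$. Then $A-V^TV+W^TW\succeq0$.*

*Proof.* By Cauchy–Schwarz, $t|Vx|\le|Wx|+\|Z\|\,|A^{1/2}x|\le t\,(|Wx|^2+x^TAx)^{1/2}$. □

For $k=1$, the parameters range over the convex set $\mathcal H=\{(t,z)\in\mathbb R\times\mathbb R^n:t\ge\sqrt{1+|z|^2}\}$, and

$$\inf_{(t,z)\in\mathcal H}(t\alpha+z^T\beta)=\begin{cases}\sqrt{\alpha^2-|\beta|^2},&\alpha\ge|\beta|,\\-\infty,&\text{otherwise.}\end{cases}\tag{7}$$

Start from the spectral decomposition $Q=A_0-\sum_{j=1}^rv_jv_j^T$ with $A_0\succeq0$. For $j=1,\dots,r$, choose $(t_j,z_j)\in\mathcal H$ and set

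$$w_j=t_jv_j+A_{j-1}^{1/2}z_j,\qquad A_j=A_{j-1}-v_jv_j^T+w_jw_j^T.\tag{8}$$

Then $A_j\succeq0$ by Lemma 3, and $Q=A_j-\sum_{i\le j}w_iw_i^T-\sum_{i>j}v_iv_i^T$. So the rows $w_1^T,\dots,w_r^T$ form a splitting, and

$$(v_j^Tx)^2-|A_{j-1}^{1/2}x|^2\le-Q(x)\qquad(x\in\mathbb R^n).\tag{9}$$

**Proposition 1.** *There is a splitting with $h_K(w_j)\le\sqrt\Delta$ for all $j$. It is obtained by solving $r$ SOCPs.*

*Proof.* In (8), choose $(t_j,z_j)$ to minimize $h_K(w_j)$. By linear programming duality this is an SOCP. Since $K$ is compact, the minimax theorem applies, and (7), (9) and (4) show that the infimum is at most $\sqrt\Delta$.

It remains to check attainment. Along a minimizing sequence $w_j$ is bounded, because $K$ has interior. If $t_j$ were unbounded, dividing by $t_j$ and passing to a limit would give $v_j=A_{j-1}^{1/2}\bar z$ with $|\bar z|\le1$. Then $A_{j-1}-v_jv_j^T\succeq0$, and $Q$ would have fewer than $r$ negative eigenvalues. Thus $(t_j,z_j)$ is bounded. □

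*Example 1.* Let $q=x_1x_2$ and $P=[0,M]\times[0,1/M]$, so that $\Delta=1/4$. The spectral coordinate $(x_1-x_2)/2$ has a range longer than $M/2$, so the bound of [1] grows without limit in $M$. The splitting $y=(x_1/M-Mx_2)/2$ has a range of length $1=2\sqrt\Delta$.

We next control the Gaussian width instead of the individual ranges. The lemma is an indefinite analogue of the $\ell$-position estimate of Figiel and Tomczak-Jaegermann [10].

**Lemma 4.** *Let $L$ and $D$ be as in Lemma 1, and suppose that $Q\ge-\delta$ on $L$. Then some splitting satisfies $\ell(WL)\le C\sqrt{r\delta}\log(2D)$.*

*Proof.* Let $\mathcal M$ be the closure of the set of matrices $M$ in Lemma 1. It is compact and convex, and $\ell(VL)=\max_{M\in\mathcal M}\operatorname{tr}(VM)$ for all $V\in\mathbb R^{r\times n}$.

Take any splitting $W$ and put $U=(Q+W^TW)^{1/2}$. For $M\in\mathcal M$, Lemma 1 gives

$$\|WM\|_F^2-\|UM\|_F^2=\mathbb E[-Q(Mg)]\le\delta\,\mathbb E\|Mg\|_L^2\le b^2/r,$$

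where $b=C\sqrt{r\delta}\log(2D)$. By the minimax theorem,

$$\min_{\|Z\|_F\le\sqrt r}\ell((W+ZU)L)=\max_M\big(\operatorname{tr}(WM)-\sqrt r\|UM\|_F\big)\le\sqrt r\max_M\big(\|WM\|_F-\|UM\|_F\big)\le b.$$

Let $Z$ be a minimizer, $\eta=1/(4r)$ and $t=(1-\eta/4)^{-1/2}$. Since $1+t^2\eta^2\|Z\|^2\le t^2$, Lemma 3 shows that $W'=t(W+\eta ZU)$ is a splitting. If $\ell(WL)\ge2b$, convexity gives

$$\ell(W'L)\le t\big((1-\eta)\ell(WL)+\eta b\big)\le(1+\tfrac\eta4)(1-\tfrac\eta2)\,\ell(WL)\le(1-\tfrac\eta4)\,\ell(WL).$$

After finitely many such steps, $\ell(WL)<2b$. □

**Theorem 1.** *There is a splitting $W$ such that, for every $\varepsilon>0$ and every grid of $\varepsilon$-cubes, $WP$ meets at most*

$$\big(C+C\Lambda\sqrt{\Delta/\varepsilon}\,\big)^r$$

*cubes. These cubes give an $\varepsilon$-cover based on $W$. The statement also holds when $P$ is an arbitrary convex body.*

*Proof.* We treat the three terms of $\Lambda$ separately. The set $P$ lies in a translate of $2K$. Proposition 1 gives $\ell(WK)\le r\sqrt\Delta$. Lemma 4 and John's theorem ($D\le\sqrt n$) give $\ell(WK)\le C\sqrt{r\Delta}\log2n$. By (6), this settles the first two terms.

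For the third we use an iteration modeled on Milman's proof of the reverse Brunn–Minkowski inequality (see [9]). We maintain a symmetric convex body $L\subset K$, a positive definite form $H$, a number $h\ge1$, and a finite cover of $P$ by sets $S$, such that

$$-H\preceq Q\preceq H,\qquad H\le h\Delta\text{ on }L,\qquad S-S\subset2L.$$

Initially $L=K$, the cover is $\{P\}$, and $H$ and $h$ are sufficiently large.

Let $\mathcal E=\{x:H(x)\le\Delta/h\}$. Then $\mathcal E\subset L+\mathcal E\subset(h+1)\mathcal E$. Since $|x^TQx'|\le\sqrt{H(x)H(x')}$, we also have $Q\ge-4\Delta$ on $L+\mathcal E$. Lemma 4 provides a splitting $W$ with

$$\ell(WS)\le2\ell(WL)\le C\sqrt{r\Delta}\log2h\quad\text{for every }S.\tag{10}$$

If $h\le4\omega/\Delta$, stop. Otherwise put $\rho^2=h\Delta/8$. By Lemma 2, each $WS$ is covered by at most $\exp(Cr\log^2(2h)/h)$ balls of radius $\rho$. Subdivide $S$ by their preimages, and replace $(L,H,h)$ by

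$$L\cap\{|Wx|\le\rho\},\qquad Q+2W^TW+\gamma I,\qquad h/2.$$

On the new body, $Q(x)+2|Wx|^2\le\omega+h\Delta/4<h\Delta/2$. Thus all the conditions persist for small $\gamma>0$.

The values of $h$ at which we subdivide exceed $4$ and halve each time, so $\sum\log^2(2h)/h\le C$. At termination there are at most $e^{Cr}$ sets $S$, and (10) holds with $\log2h\le3\log(2\omega/\Delta)$. Apply (6) to each set. □

Theorem 1 is compatible with the relaxation in [1]. Diagonalizing $W^TW$ together with the objective, and normalizing, changes $Wx$ only by an orthogonal map.

## 3. A Matching Lower Bound

We now construct a polytope with a small envelope gap whose image under every usable $W$ has large volume. Three known results are required.

**Lemma 5.**

*(a) (Pisier; see [9, Chapter 7].) There is an absolute $C_1\ge1$ such that every symmetric convex body $L\subset\mathbb R^r$ has an ellipsoid $\mathcal E$ with $\max\{N(L,s\mathcal E),N(\mathcal E,sL)\}\le e^{C_1r/s}$ for all $s\ge1$.*

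*(b) (Ball [11], with Brunn's theorem.) The orthogonal projection of the uniform distribution on $[-\frac12,\frac12]^r$ onto any $j$-dimensional subspace has density at most $2^{j/2}$.*

*(c) (Johnson and Lindenstrauss [12].) Given $m$ vectors of squared norm at most $\Gamma$ in a Hilbert space and $0<\alpha\le\Gamma$, there are $m$ vectors in dimension at most $C(\Gamma/\alpha)^2\log2m$ whose Gram matrix is entrywise within $\alpha$ of the original one.*

Throughout this section $\eta=1/300$, and $T_k$ is the set of centers of the $300^k$ congruent subcubes of $[-\frac12,\frac12]^k$.

The following construction borrows three ideas. The sine function and the dimension $e^{C\sqrt k}$ are suggested by Bourgain's example for Pisier's inequality [13, 14]. The tensor expansion is Krivine's [15], and the rank reduction follows [16].

**Lemma 6.** *For every $k\ge1$ there is a map $\varphi:T_k\to\mathbb R^p$ such that:*

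1. *$p\le e^{C\sqrt k}$ and $\max|\varphi|\le e^{C\sqrt k}$;*
2. *$\operatorname{Cov}\varphi(t)\preceq\eta^2I$ for $t$ uniform on $T_k$;*
3. *any points $(v,u),(v',u')$ of $\operatorname{conv}\{(t,\varphi(t)):t\in T_k\}$ satisfy $|v-v'|\le\frac12|u-u'|+C$.*

*Proof.* Put $\alpha=\eta/9$ and

$$\psi(s)=s-\frac{\sin\alpha s}\alpha=\sum_{i\ge3}c_is^i,\qquad|c_i|\le\frac{\alpha^{i-1}}{i!}.$$

Let $\Theta$ be a $\frac12$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points. For $\theta\in\Theta$ and $t\in T_k$, the vectors

$$\bigoplus_i\operatorname{sign}(c_i)|c_i|^{1/2}k^{i/4}\theta^{\otimes i}\qquad\text{and}\qquad\bigoplus_i|c_i|^{1/2}k^{-i/4}t^{\otimes i}$$

have inner product $\psi(\theta^Tt)$. Since $|t|^2\le k$, their squared norms are at most $\Gamma=e^{\alpha\sqrt k}/\alpha$. Lemma 5(c) gives $a_\theta,b_t\in\mathbb R^p$, with $p\le e^{C\sqrt k}$, such that

$$|a_\theta^Tb_t-\psi(\theta^Tt)|\le\alpha,\qquad|a_\theta|^2,\,|b_t|^2\le2\Gamma.$$

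With $t$ uniform on $T_k$, define

$$\Sigma=\mathbb E\,b_tb_t^T+\frac{\alpha^2}{2\Gamma}I,\qquad\varphi(t)=\eta\Sigma^{-1/2}b_t,\qquad z_\theta=\eta^{-1}\Sigma^{1/2}a_\theta.$$

Then $|\varphi|\le2\eta\Gamma/\alpha$ and $\mathbb E\varphi\varphi^T\preceq\eta^2I$, which proves the first two claims.

The coordinates of $t$ are independent, symmetric and bounded by $\frac12$, so Khintchine's inequality gives $\mathbb E(\theta^Tt)^6\le15/64$. Since $|\psi(s)|\le\alpha^2|s|^3/6$, we get $\mathbb E\psi(\theta^Tt)^2\le\alpha^2$. Therefore

$$\eta^2|z_\theta|^2\le\mathbb E(a_\theta^Tb_t)^2+\alpha^2\le5\alpha^2,$$

and so $|z_\theta|\le\frac14$.

For every $t\in T_k$ we have $|\theta^Tt-z_\theta^T\varphi(t)|\le\alpha^{-1}+\alpha\le2/\alpha$. This inequality extends to the convex hull. Hence

$$|v-v'|\le2\max_{\theta\in\Theta}\theta^T(v-v')\le\tfrac12|u-u'|+8/\alpha.\qquad\square$$

The next lemma shows that a perturbation with small second moments cannot flatten a cube, however it depends on the point.

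**Lemma 7.** *Let $X$ be uniform on $[-\frac12,\frac12]^r$. Let $\zeta$ be a random vector, possibly dependent on $X$, with $\mathbb E\zeta\zeta^T\preceq10^{-4}I$. If a compact convex set $Y$ contains $X+\zeta$ almost surely, then $\operatorname{vol}Y\ge c^r$.*

*Proof.* Since $\operatorname{Cov}X=I/12$, no nonzero linear form is almost surely constant on $X+\zeta$. Thus $Y$ has interior. Let $\mathcal E$ be the ellipsoid of Lemma 5(a) for $Y-Y$, with semiaxes $a_1\le\dots\le a_r$.

Fix $j$, let $\Pi$ be the orthogonal projection onto the span of the $j$ shortest axes, and put $s=C_1r/j$. Then $\Pi Y$ is covered by at most $e^j$ balls of radius $sa_j$. By Markov's inequality, $|\Pi\zeta|\le\sqrt j/64$ with probability at least $\frac12$. On that event, $\Pi X$ lies in the union of the concentric balls of radius $\rho=sa_j+\sqrt j/64$. Lemma 5(b) gives

$$\tfrac12\le e^j2^{j/2}\kappa_j\rho^j\le(16\rho/\sqrt j\,)^j.$$

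Thus $\rho\ge\sqrt j/32$, so $a_j\ge j^{3/2}/(64C_1r)$. It follows that

$$\operatorname{vol}\mathcal E\ge\kappa_r\,(r!)^{3/2}(64C_1r)^{-r}\ge c^r.$$

Lemma 5(a) with $s=1$ gives $\operatorname{vol}(Y-Y)\ge e^{-C_1r}\operatorname{vol}\mathcal E$. The Rogers–Shephard inequality $\operatorname{vol}(Y-Y)\le4^r\operatorname{vol}Y$ [17] finishes the proof. □

**Theorem 2.** *For all integers $1\le k\le r$ there are a full-dimensional polytope $P\subset\mathbb R^n$ and a quadratic form $q$ with $r$ negative eigenvalues such that*

$$n\le re^{C\sqrt k},\qquad\omega/\Delta\le e^{C\sqrt k},$$

*and the following holds. For every $W\in\mathbb R^{r\times n}$ and every $0<\varepsilon\le c\Delta$, each $\varepsilon$-cover based on $W$ has at least $(ck\Delta/\varepsilon)^{r/2}$ pieces.*

*Proof.* *Step 1: the instance.* Divide the $r$ coordinates into $m=\lceil r/k\rceil\le2r/k$ nonempty blocks of size at most $k$. Apply Lemma 6 to each block, and concatenate the maps into one map $\varphi$ on $T_r$. The blocks are independent, so $\operatorname{Cov}\varphi(t)\preceq\eta^2I$ still holds.

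Put $P_0=\operatorname{conv}\{(t,\varphi(t)):t\in T_r\}$. Choose a polytope $P$ with

$$P_0+\sqrt m\,B^n\subset P\subset P_0+2\sqrt m\,B^n,$$

and let $q(v,u)=|u|^2-|v|^2$, where $v\in\mathbb R^r$.

By Lemma 6 and the triangle inequality in $\mathbb R^m$, every $(v,u)\in P_0-P_0$ satisfies $|v|\le\frac12|u|+C\sqrt m$. The same holds on $P-P$ with a larger $C$. Hence $-Q\le Cm$ on $P-P$. Since also $\sqrt mB^n\subset K$, relations (3) and (4) give

$$m\le\Delta\le Cm.$$

Lemma 6 further gives $n\le r+me^{C\sqrt k}$ and $\omega\le me^{C\sqrt k}$. This proves the size bounds.

*Step 2: the possible matrices $W$.* Take $c$ so small that $\varepsilon<m/4$, and consider an $\varepsilon$-cover based on $W$.

Suppose that $d=(v,u)\in\ker W$ has $|d|=\sqrt m$ and $|u|\le|v|/2$. Then $-Q(d)\ge3m/5$. For $x_0\in P_0$, the points $x_0\pm d$ lie in $P$ and have the same image, so they share a piece. This contradicts (5).

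Thus every nonzero $(v,u)\in\ker W$ satisfies $|v|<2|u|$. In particular, the first $r$ columns of $W$ form an invertible matrix. Multiplying $W$ and the sets $S_i$ by its inverse, we may assume that

$$W(v,u)=v-Zu,\qquad\|Z\|\le2.$$

*Step 3: the image is large.* Let $X$ be uniform on $[-\frac12,\frac12]^r$, and let $t\in T_r$ be the center of its subcube. Put

$$\zeta=(t-X)-Z(\varphi(t)-\mathbb E\varphi(t)).$$

For each unit vector $\theta$, we have $(\mathbb E(\theta^T\zeta)^2)^{1/2}\le\eta+2\eta=10^{-2}$. Moreover, $X+\zeta\in WP_0+Z\,\mathbb E\varphi(t)$. Lemma 7 gives $\operatorname{vol}(WP_0)\ge c^r$.

*Step 4: the cells are small.* Suppose that $S_i$ contains $y_0=Wx_0$ with $x_0\in P_0$. If $y\in S_i$ and $|y-y_0|\le\sqrt m$, then $x_0+(y-y_0,0)$ lies in $P$ and has image $y$. It therefore shares the piece $P_i$ with $x_0$, and (5) gives $|y-y_0|\le2\sqrt\varepsilon$. Since $2\sqrt\varepsilon<\sqrt m$ and $S_i$ is convex, all of $S_i$ lies in $y_0+2\sqrt\varepsilon B^r$.

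Such sets $S_i$ cover $WP_0$. Using $\Delta\le Cr/k$, their number is at least

$$\frac{\operatorname{vol}(WP_0)}{\kappa_r(2\sqrt\varepsilon)^r}\ge\Big(\frac{cr}\varepsilon\Big)^{r/2}\ge\Big(\frac{ck\Delta}\varepsilon\Big)^{r/2}.\qquad\square$$

On these instances $\Lambda\le\log(2\omega/\Delta)\le C\sqrt k$, so Theorem 1 is attained up to $C^r$ for every $k$. When $k\ge\log^2r$ we also have $\log2n\le C\sqrt k$, so the term $\log 2n$ is sharp in that range. The choice $k=r$ shows that the term $\sqrt r$ is sharp, already in dimension $e^{C\sqrt r}$.

The theorem allows matrices $W$ that are not splittings, and it allows the exact convex envelope on each piece.

## 4. Two Spatial Branching Schemes That Avoid the Lower Bound

Theorem 2 assumes that the branching forms are fixed and that all of $P$ is relaxed accurately. Both assumptions are needed. We first let the diagonalization vary across the tree.

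**Theorem 3.** *There is a binary tree of affine cuts, of depth $r$, with the following property. At each leaf, let $y_1(x)\ge0,\dots,y_r(x)\ge0$ be the inequalities on the path to it. Then $q+\sum_jy_j^2$ is convex, and*

$$y_1(x)+\dots+y_r(x)\le\sqrt{r\Delta}\qquad(x\in P).\tag{11}$$

*Consequently, for every $\varepsilon>0$ there is an $\varepsilon$-cover with secant underestimators and at most $(2e+e\sqrt{\Delta/\varepsilon})^r$ pieces.*

*Proof.* Index the leaves by $\sigma\in\{\pm1\}^r$, and take expectations over uniform $\sigma$. Every scalar or vector function $F$ of $\sigma$ has the martingale expansion

$$F=\mathbb EF+\sum_j\sigma_jF_j,\qquad F_j=\mathbb E[\sigma_jF\mid\sigma_1,\dots,\sigma_{j-1}].\tag{12}$$

*Step 1: a continuous rule.* Put $\lambda=\frac12\sqrt{r/\Delta}$ and fix $\delta>0$. By (7) and the inequality $\sqrt s\le\lambda s+1/(4\lambda)$, each $(\alpha,\beta)\in\mathbb R\times\mathbb R^n$ admits $(t,z)\in\mathcal H$ with

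$$t\alpha+z^T\beta<\lambda(\alpha^2-|\beta|^2)+\frac1{4\lambda}+\delta.\tag{13}$$

The same $(t,z)$ works in a neighborhood of $(\alpha,\beta)$. Since $\mathcal H$ is convex and the left side is linear in $(t,z)$, a partition of unity gives a continuous map $\Phi:\mathbb R\times\mathbb R^n\to\mathcal H$ whose values satisfy (13).

*Step 2: the directions of the cuts.* Given a map $x:\{\pm1\}^r\to P$, write $x=\mathbb Ex+\sum_j\sigma_j\xi_j$ as in (12). Cross terms have mean zero, so (3) gives

$$\sum_j\mathbb E[-Q(\xi_j)]=\mathbb E[-Q(x-\mathbb Ex)]\le\Delta.$$

For each $\sigma$, run the recursion (8) with $(t_j,z_j)=\Phi(v_j^T\xi_j,A_{j-1}^{1/2}\xi_j)$. Then $w_j$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{j-1}$, and it depends continuously on the map $x$. By (13) and (9),

$$w_j^T\xi_j\le-\lambda Q(\xi_j)+\frac1{4\lambda}+\delta.$$

Putting $p(\sigma)=\sum_j\sigma_jw_j$, we obtain

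$$\mathbb E[p^Tx]=\sum_j\mathbb E[w_j^T\xi_j]\le\lambda\Delta+\frac r{4\lambda}+r\delta=\sqrt{r\Delta}+r\delta.$$

Assign to $x$ the set of all maps $x'$ such that $x'(\sigma)$ maximizes the linear form $p(\sigma)$ over $P$ for every $\sigma$. This correspondence on $P^{2^r}$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, and there

$$\mathbb E\,h_P(p)=\mathbb E[p^Tx]\le\sqrt{r\Delta}+r\delta.$$

If $P$ contains a ball of radius $\rho$, then $\mathbb Eh_P(p)\ge\rho\,\mathbb E|p|$, because $\mathbb Ep=0$. So $p$ stays bounded as $\delta\to0$, and by (12) so do the $w_j$. Passing to a subsequential limit gives vectors $w_j(\sigma_1,\dots,\sigma_{j-1})$ with

$$Q+\sum_jw_jw_j^T\succeq0\ \text{ for every }\sigma,\qquad\mathbb Eh_P(p)\le\sqrt{r\Delta}.$$

*Step 3: the offsets.* Use (12) to write $h_P(p)=\mathbb Eh_P(p)+\sum_j\sigma_jb_j$. At the node $(\sigma_1,\dots,\sigma_{j-1})$, branch on the sign of $w_j^Tx-b_j$. The leaf $\sigma$ then has $y_j(x)=\sigma_j(w_j^Tx-b_j)$, so $q+\sum_jy_j^2$ is convex. For every point $x\in P$,

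$$\sum_jy_j(x)=p^Tx-h_P(p)+\mathbb Eh_P(p)\le\sqrt{r\Delta}.$$

This proves (11).

*Step 4: the count.* Let $s=2\sqrt{\varepsilon/r}$ and $J=\lfloor\frac r2\sqrt{\Delta/\varepsilon}\rfloor$. By (11), the image of each leaf is covered by the cubes $s(\nu+[0,1]^r)$ with $\nu\in\mathbb Z_{\ge0}^r$ and $\sum_j\nu_j\le J$. Use (2) on each cube. The total number of pieces is at most

$$2^r\binom{r+J}r\le\big(2e(1+J/r)\big)^r\le\big(2e+e\sqrt{\Delta/\varepsilon}\,\big)^r.\qquad\square$$

*Example 2.* A standard volume argument shows that Theorem 3 is optimal up to $C^r$ for $\varepsilon\le\Delta$. Let $q=-|x|^2$, and let $P\subset B^r$ be a polytope of volume at least $\kappa_r/2$. Then $\Delta\le1$ by (3). By (5), each piece of an $\varepsilon$-cover has diameter at most $2\sqrt\varepsilon$. The isodiametric inequality bounds its volume by $\kappa_r\varepsilon^{r/2}$. Thus at least $\frac12(\Delta/\varepsilon)^{r/2}$ pieces are needed.

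We now keep one splitting but use the objective, in the following variant of the algorithm of [1].

**Algorithm 1** (best-first subdivision for a splitting $W$).

1. Open a smallest axis-parallel cube containing $WP$.
2. For each new cube, lexicographically minimize $(f,\hat q)$ over the points $x\in P$ with $Wx$ in the cube and $\hat q(x)\le0$, where $\hat q$ is given by (2). Discard the cube if there are no such points.
3. If no cube is open, report infeasibility. Otherwise select an open cube with the lexicographically least value.
4. If it is a $\delta$-cube with $\delta\le\varepsilon$, return its minimizer. Otherwise replace it by its $2^r$ subcubes of half the side, and go to step 2.

**Proposition 2.** *There is a splitting, depending only on $P$ and $q$, with the following property. For every convex quadratic $f$ and $0<\varepsilon\le\Delta$, Algorithm 1 returns an $\varepsilon$-optimal point or correctly reports infeasibility after creating at most $(C\Delta/\varepsilon)^{r/2}+C^r\log(2\omega/\Delta)$ nodes.*

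*Proof.* Let $L=\operatorname{conv}\{d\in K:Q(d)\le\Delta\}$, a symmetric convex body. By (3) and (4), the envelope gap of $Q$ on $K$ is at most $2\Delta$. Hence $-\Delta\le Q\le3\Delta$ on $L$. Apply Theorem 1 to $Q$ on $L$, using $\log2s\le C\sqrt s$ for $s\ge1$. This gives a splitting such that

$$WL\text{ meets at most }(C+C\sqrt{\Delta/\delta})^r\text{ cubes of any grid of }\delta\text{-cubes}.\tag{14}$$

Let $(f^*,q^*)$ be the lexicographic minimum of $(f,q)$ on the feasible set of (1), with $f^*=\infty$ if that set is empty. A point attaining it always lies over some open cube, so the output is correct. Moreover, the minimizer $x$ of a selected $\delta$-cube is of one of two types:

- (i) $f(x)<f^*$ and $q(x)\le\delta$;
- (ii) $f(x)=f^*$ and $q(x)\le q^*+\delta$.

By convexity of $f$, the midpoint of two points of type (i) has $q>0$, and the midpoint of two points of type (ii) has $q\ge q^*$. In either case $Q((x-x')/2)\le\delta$. So the points of each type lie in one translate of $2\max\{1,\sqrt{\delta/\Delta}\}L$. By (14) and scaling, at most $(C\max\{1,\sqrt{\Delta/\delta}\})^r$ $\delta$-cubes are selected.

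The parameter $\delta$ falls by a factor of $4$ at each level. The levels with $\varepsilon<\delta\le\Delta$ therefore contribute at most $(C\Delta/\varepsilon)^{r/2}$ subdivided cubes, and each level with $\delta>\Delta$ contributes at most $C^r$.

Since $WL$ is connected, (14) with $\delta=\Delta$ bounds its diameter by $C^r\sqrt\Delta$. Also $K\subset\sqrt{\omega/\Delta}\,L$, so the initial cube has $\delta\le C^r\omega$. Thus at most $C(r+\log(2\omega/\Delta))$ levels have $\delta>\Delta$. Each subdivision creates $2^r$ nodes, and the bound follows. □

## 5. Conclusion

We have determined, up to a factor $C^r$, how far the counting argument behind the node bound of [1] can be improved. For small $\varepsilon/\Delta$, the worst-case size of the best $\varepsilon$-cover, in terms of $r$ and $\Delta/\varepsilon$ alone, is $(r\Delta/\varepsilon)^{r/2}$ with one diagonalization and $(\Delta/\varepsilon)^{r/2}$ when the diagonalization may vary. Theorems 1 and 2 refine the first estimate through $\log2n$ and $\log(2\omega/\Delta)$. Proposition 2 shows that the gap concerns objective-independent relaxations and can also be avoided by fathoming.

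These results count pieces and nodes. Proposition 1 needs only $r$ SOCPs, but we prove no running-time bound for finding the other splittings, and Theorem 3 rests on a fixed-point argument. Whether its cuts can be computed efficiently remains open.
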